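\documentclass{article}

\usepackage{booktabs}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[inline]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Sb}{\bar{\Sigma}}
\newcommand{\Ob}{\bar{\Omega}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\st}{\tilde{s}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Many Hard Labels Is a Soft Label Worth? \\
A Sharp Threshold for Gaussian Process Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

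\begin{document}

\maketitle

\begin{abstract}
Methods for \textit{learning using privileged information} often supplement binary hard labels with real-valued soft labels, on the premise that soft labels are more informative.
We determine when this advantage can exceed a constant factor in Gaussian process models, where a soft label is the latent value plus unit Gaussian noise and a hard label is its sign.
The answer depends on whether the prior variance $\kappa$ is below the noise variance.
For $\kappa<1$, a number of hard labels per input that depends only on $\kappa$ separates any two centered priors as well as one soft label per input does, up to a constant factor in Hellinger distance.
This holds for all kernels, inputs and sample sizes.
A single hard label suffices when the posterior variances are below a constant, apart from rescalings that signs cannot detect.
For prediction, the worst ratio of the Bayes risks with hard and soft labels is $\log\frac{1}{1-\kappa}+O(1)$.
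For $\kappa\ge1$, the loss is unbounded in all three comparisons.
We also prove that, for $\kappa<1$, the empirical Bayes estimate of the task similarity in soft-to-hard labeling transfer has the optimal rate for every kernel.
\end{abstract}

\section{Introduction}

In \textit{learning using privileged information}~\cite{vapnik}, the learner sees extra features during training only.
A common way to use them is generalized distillation~\cite{lopez}, which turns them into soft labels.
The benefit of soft labels has been attributed to variance reduction~\cite{menon} and has been studied for rotation invariant algorithms~\cite{ghosh}.
The potential of a given privileged feature can be measured by a difference of log marginal likelihoods~\cite{bokov}.

Kamesawa, Sato and Sugiyama~\cite{kamesawa} brought soft labels to Gaussian process classification (GPC).
Their soft-label-transferred Gaussian process (SLT-GP) has a Gaussian likelihood of unit variance for soft labels and a probit likelihood for hard labels.
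It rests on two premises.
The first is that soft labels carry more information than hard labels.
The second is that hard labels still carry enough information to select the prior by the empirical Bayes method.
Both lead to the same question: how much does one lose about a Gaussian process by keeping only the signs of its noisy values?

For soft labels, the problem of telling two priors apart is well understood.
The distance between two Gaussian laws is given by a Frobenius norm, with constants free of the dimension~\cite{devroye}.
Rates for hyperparameter estimation in regression are known for Mat\'ern kernels~\cite{tang, li} and for the radial basis function kernel~\cite{qaqish}.
For hard labels, the loss is known for a single location parameter~\cite{kipnis}, and the arcsine law yields estimators of a correlation matrix from many independent sign vectors~\cite{dirksen}.
In GPC, however, we observe one sign vector whose kernel matrix can have eigenvalues of order $n$.
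Taking signs spreads these strong components into the weak directions in which two priors differ.
We are not aware of an earlier dimension-free lower bound on the distance between two such laws.

\begin{table*}
\centering
\caption{Worst-case loss of hard labels relative to soft labels, over all kernels with prior variance at most $\kappa$, all inputs and all sample sizes.}\label{tab:summary}
\makebox[\linewidth]{
\begin{tabular}{lcc}
\toprule
& $\kappa<1$ & $\kappa\ge1$ \\
\midrule
Prediction & $\log\frac1{1-\kappa}+O(1)$ & infinite \\
Choosing a prior, $r$ hard labels per input & bounded for $r\ge r_0(\kappa)$ & infinite for every $r$ \\
Choosing a prior, one label, small leverage & bounded, up to rescaling & infinite \\
\bottomrule
\end{tabular}}
\end{table*}

We prove such a bound and find the exact range of prior variances in which it holds (Table~\ref{tab:summary}).
It requires no stationarity, smoothness or eigenvalue decay.
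Section~\ref{sec:pred} treats prediction, which is the easy case.
Section~\ref{sec:main} contains the main theorem, on choosing between priors, and Section~\ref{sec:sharp} shows that its threshold is sharp.
Finally, Section~\ref{sec:rho} analyzes the empirical Bayes estimate of the task similarity in SLT-GP.

\section{Problem formulation}

This section defines the two kinds of labels and the distances used to compare them.

\subsection{Preliminary}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\psi=2\Phi-1,\qquad \ell=-\log\Phi,\qquad J=\frac{\phi^2}{\Phi(1-\Phi)}.
\]
Here $J(z)$ is the Fisher information of one probit label at latent value $z$.
We have $0<\ell''<1$, $\ell''(z)\to1$ as $z\to-\infty$, and $\ell''(z)\ge z\phi(z)$ for $z>0$.
Hence
\begin{equation}\label{eq:curv}
\ell''(z)\ge c\,e^{-z^2/2}\qquad(z\in\mathbb{R}).
\end{equation}
We write $\|z\|_S^2=z^\top Sz$, and $\diag S$ for the diagonal part of a matrix $S$.
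The total variation distance is $\TV$, and the Hellinger distance is defined by $H^2(P,P')=1-\int\sqrt{dP\,dP'}$.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\kappa$ below and may change between occurrences.

\subsection{Soft labels and hard labels}

The latent values at $n$ training inputs form a vector $f\sim\N(0,K)$, where $K$ is any positive semidefinite matrix.
The prior has \textit{amplitude} at most $\kappa$ if $K_{ii}\le\kappa$ for all $i$.
The soft and hard labels are
\[
s=f+\xi,\qquad y=\sign(s),\qquad \xi\sim\N(0,I).
\]
These are the two likelihoods of~\cite{kamesawa}, attached to the same latent function.
Observing $r$ conditionally independent labels at each input is the same model with $K$ replaced by $K\otimes\mathbf{1}_r\mathbf{1}_r^\top$.

The \textit{leverage} of the prior is
\[
v(K)=\max_i\,[K(I+K)^{-1}]_{ii}=\max_i\Var(f_i\mid s).
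\]
It is at most $\kappa$, and it is at most $1/r$ when every input is repeated $r$ times.
For a continuous kernel on a compact metric space with i.i.d.\ inputs, it tends to zero almost surely as $n\to\infty$.
To see this, average the soft labels over the cells of a fine finite partition.

\subsection{Distances between priors}

Given two priors $K_0$ and $K_1$, put $\Sigma_t=I+K_t$, $\Sb=(\Sigma_0+\Sigma_1)/2$, $\Delta=K_1-K_0$, and
\[
\widehat A=\Sb^{-1/2}\Delta\Sb^{-1/2},\qquad D=\|\widehat A\|_F .
\]
The eigenvalues of $\widehat A$ lie in $(-2,2)$.
The Hellinger distance $H_{\rm soft}$ between the two laws of $s$ satisfies $1-H_{\rm soft}^2=\det(I-\widehat A^2/4)^{1/4}$, so
\begin{equation}\label{eq:soft}
1-e^{-D^2/16}\le H_{\rm soft}^2\le D^2/4 .
\end{equation}
Let $Z_t(y)$ be the marginal likelihood of the hard labels under prior $t$, and let $Z_t^{(r)}$ be its version with $r$ labels per input.
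The empirical Bayes method selects the prior with the larger $Z_t(y)$.
The sum of its two error probabilities is
\[
\omega=\sum_y\min\{Z_0(y),Z_1(y)\}=1-\TV(Z_0,Z_1).
\]

Signs cannot detect a rescaling of individual soft labels.
For example, $K_0=0$ and $K_1=\kappa I$ give $Z_0=Z_1$.
The right benchmark for one hard label per input is therefore
\[
H_*=\inf_{\Lambda}H\big(\N(0,\Sigma_0),\N(0,\Lambda\Sigma_1\Lambda)\big),
\]
where $\Lambda$ ranges over positive diagonal matrices.
By data processing, $H(Z_0,Z_1)\le H_*$.
We measure the mismatch of scales by
\[
\Gamma=\|\diag(\Sigma_0^{-1}-\Sigma_1^{-1})\|_F ,
\]
which can be made zero by rescaling.

\section{Prediction}\label{sec:pred}

We first compare the Bayes risks for predicting the latent value $g$ at a test input.
Let $R(\kappa)$ be the supremum of $\E\Var(g\mid y)/\Var(g\mid s)$ over all kernels of amplitude at most $\kappa$, all finite sets of training inputs, and all test inputs with $\Var g>0$.

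\begin{theorem}\label{thm:pred}
Uniformly over $0<\kappa<1$, we have $R(\kappa)=\log\frac1{1-\kappa}+O(1)$.
For $\kappa\ge1$, we have $R(\kappa)=\infty$.
\end{theorem}

\textbf{Proof of Theorem~\ref{thm:pred}.}
We use the Brascamp--Lieb inequality~\cite{brascamp}: if $\zeta$ has density proportional to $e^{-U}$ with $\nabla^2U\succ0$, then
$\Var(b^\top\zeta)\le\E[b^\top(\nabla^2U(\zeta))^{-1}b]$.
It gives the following bound, which is used again later.

\begin{lemma}\label{lem:bl}
Let $(g,f)$ be centered and jointly Gaussian.
For every set $\cA$ of indices, every value of $y_\cA$ and every vector $\beta$ supported on $\cA$,
\[
\Var(g\mid y_\cA)\le \E(g-\beta^\top f)^2+\sum_{k\in\cA}\beta_k^2\,\E\Big[\frac1{\ell''(y_kf_k)}\Bigm| y_\cA\Big].
\]
\end{lemma}

To prove it, write $g=b^\top\zeta$ and $f_\cA=F\zeta$ with $\zeta$ standard normal.
The negative log posterior of $\zeta$ has Hessian $I+F^\top WF$, where $W$ is diagonal with entries $\ell''(y_kf_k)$.
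Applying Cauchy--Schwarz to $b^\top z=(b-F^\top\beta)^\top z+\beta^\top Fz$ gives
\[
b^\top(I+F^\top WF)^{-1}b\le\|b-F^\top\beta\|^2+\beta^\top W^{-1}\beta ,
\]
and the lemma follows.

Let $L_\kappa\ge1$ be the supremum of $\E[1/\ell''(y_1f_1)]$ over $\Var f_1\le\kappa$.
The regression weights $\beta$ of $g$ on $s$ satisfy $\Var(g\mid s)=\E(g-\beta^\top f)^2+\|\beta\|^2$.
Thus $R(\kappa)\le L_\kappa$.

For the lower bound, let $n$ inputs share one latent value $g\sim\N(0,\kappa)$.
Then $\Var(g\mid s)\le1/n$.
The Bernstein--von Mises theorem and Fatou's lemma give $\liminf_n n\,\E\Var(g\mid y)\ge\E[1/J(g)]$.
Thus $R(\kappa)\ge\E[1/J(g)]$.

Both $1/J(z)$ and $\E[1/\ell''(y_1f_1)\mid f_1=z]$ are continuous, and both equal $(1+O(z^{-2}))/(|z|\phi(z))$ as $|z|\to\infty$.
Their means under $\N(0,\sigma^2)$ are therefore infinite for $\sigma\ge1$.
For $\sigma<1$ they equal
\[
\frac2\sigma\int_1^\infty e^{-(\sigma^{-2}-1)z^2/2}\,\frac{dz}{z}+O(1)=\log\frac1{1-\sigma^2}+O(1).
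\]
This proves the theorem. \qed

\section{Choosing between priors}\label{sec:main}

Our main result says that, below the threshold, the marginal likelihood of the hard labels separates priors that are far apart in the distance $D$.

\begin{theorem}\label{thm:main}
For every $\kappa<1$ and $\delta>0$ there is $\eta>0$ with the following property.
Let $n$ be arbitrary, and let $K_0$ and $K_1$ have amplitude at most $\kappa$ and satisfy
\begin{equation}\label{eq:hyp}
v(K_0),\,v(K_1)\le\eta,\qquad \Gamma\le\eta D,\qquad D\ge1/\eta .
\end{equation}
Then $\omega\le\delta$.
\end{theorem}

Since $\eta$ does not depend on $n$, the theorem also controls small distances, and the condition on $\Gamma$ can be removed.

\begin{corollary}\label{cor:main}
For every $\kappa<1$ there are $c,v_0>0$ and $r_0<\infty$ such that the following hold for all $n$ and all $K_0,K_1$ of amplitude at most $\kappa$.
\begin{enumerate}[label={(\alph*)}]
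\item For every $r\ge r_0$, we have $H(Z_0^{(r)},Z_1^{(r)})\ge c\,H_{\rm soft}$.
\item If $v(K_0),v(K_1)\le v_0$, then $c\,H_*\le H(Z_0,Z_1)\le H_*$.
\end{enumerate}
\end{corollary}

Part~(a) assumes nothing beyond the amplitude.
Part~(b) determines the distance between two GPC models up to a constant factor.
Because $v(K)\le\kappa$, it applies to all kernels and inputs once the amplitude is below an absolute constant.

\textbf{Proof of Corollary~\ref{cor:main}.}
Take $\eta<1/2$ from Theorem~\ref{thm:main} for amplitude $\kappa'=(1+\kappa)/2$ and $\delta=1/2$.
Suppose that a pair with $D>0$ satisfies the first two conditions of~\eqref{eq:hyp}.
Taking $k=\lceil(\eta D)^{-2}\rceil$ independent copies preserves amplitude and leverage, and multiplies $D^2$ and $\Gamma^2$ by $k$.
So $\TV(Z_0^{\otimes k},Z_1^{\otimes k})\ge1/2$, which forces $kH^2(Z_0,Z_1)\ge1-\sqrt3/2$.
By~\eqref{eq:soft},
\begin{equation}\label{eq:local}
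H(Z_0,Z_1)\ge c\min(1,D)\ge c\,H_{\rm soft}.
\end{equation}

For (a), apply this to the repeated design.
Its leverage is at most $1/r$, and its soft labels contain one soft label per input.
Its matrix $\Sigma_0^{-1}-\Sigma_1^{-1}$ is constant on $r\times r$ blocks, so $\Gamma\le3D/\sqrt r$ by Lemma~\ref{lem:matrix}(i) below.

For (b), put $\Lambda_t^2=\diag(\Sigma_t^{-1})/(1-v_0)$, so that $I\preceq\Lambda_t^2\preceq I/(1-v_0)$.
Then $K_t'=\Lambda_t\Sigma_t\Lambda_t-I$ is positive semidefinite and has the same hard-label law as $K_t$.
For small $v_0\le\eta$, its amplitude is at most $\kappa'$.
Every diagonal entry of $(I+K_t')^{-1}$ equals $1-v_0$, so the new pair has leverage $v_0$ and $\Gamma=0$.
Its soft-label distance is at least $H_*$, and~\eqref{eq:local} applies. \qed

\textbf{Proof of Theorem~\ref{thm:main}.}
We build a statistic $T$ of the hard labels and the unobserved vector $f$ whose means under the two priors differ by $D^2$.
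We then show that $T$ barely changes when $f$ is moved from one posterior to the other with the labels held fixed.
Hence few label vectors can be likely under both priors.
The statistic uses the working response of generalized linear models~\cite{mccullagh}.
Its second-order form with sample splitting follows the idea of higher-order influence functions~\cite{robins}.

\textit{Step 1: splitting the noise.}
Put $a=(1-\kappa)/4$.
Choose $\theta$ and then $p\in(1,2)$ such that
\[
\frac1{1-a}<\theta<\frac1{\kappa+a},\qquad p^3\theta(\kappa+a)<1,\qquad 2-\frac1p<\theta .
\]
This is possible because $\kappa<1$.
Define $q$ by $1/p+2/q=1$, and let $d(z)=e^{\theta z^2/2}$.
We generate the labels as
\[
u=f+\sqrt a\,\xi',\qquad y=\sign(u+\sqrt{1-a}\,\xi''),
\]
with independent standard normal vectors $\xi'$ and $\xi''$.
Write $\E_t$ for expectation under prior $t$.
Then $u\sim\N(0,\Omega_t)$ with $\Omega_t=aI+K_t$, and
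\begin{equation}\label{eq:moment}
\E_t\,d(u_i)^{p^3}\le C .
\end{equation}
Given $(u,y)$, the vector $f$ is Gaussian with mean $K_t\Omega_t^{-1}u$ and covariance $C_t=aK_t\Omega_t^{-1}$.
Put $\dot C=C_1-C_0$ and
\begin{gather*}
A=\Sb^{-1}\Delta\Sb^{-1},\qquad N_t=(\Sigma_t^{-1}-\Sb^{-1})\Sigma_t(\Sigma_t^{-1}-\Sb^{-1}),\\
\alpha_i=(A\Sb A+N_0+N_1)_{ii}.
\end{gather*}

\begin{lemma}\label{lem:matrix}
(i) For any two priors, $A=\Sigma_0^{-1}-\Sigma_1^{-1}+N_1-N_0$, $\|\Sigma_0^{-1}-\Sigma_1^{-1}\|_F\le3D$, $\alpha_i\le6$ and $\sum_i\alpha_i\le2D^2$.

(ii) Under~\eqref{eq:hyp}, $C_t$ has diagonal entries at most $\eta$ and rows of norm at most $\sqrt\eta$.
Moreover, $\|\dot C\|_F\le3D$ and $\|\diag\dot C\|_F\le C\sqrt\eta\,D$.
\end{lemma}

\textit{Step 2: coupling the posteriors.}
Let $\cA$ be a random set, independent of everything else, that contains each index independently with probability $\sqrt\eta$.

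\begin{lemma}\label{lem:couple}
There is a measure $Q$ of total mass $\omega$ on $(\cA,y,u^0,u^1)$ such that
\begin{equation}\label{eq:dom}
\int Y(\cA,y,u^t)\,dQ\le\E_tY(\cA,y,u)\qquad\text{for all $Y\ge0$ and $t=0,1$.}
\end{equation}
Moreover, put $\mu^t=K_t\Omega_t^{-1}u^t$, $\dot\mu=\mu^1-\mu^0$ and $d_i=\min_t d(u_i^t)(1+|u_i^{1-t}|)$.
Then
\begin{equation}\label{eq:energy}
\int\Big(\|\dot\mu\|_{\Sb^{-1}}^2+\sum_i\frac{\dot\mu_i^2}{d_i}\Big)dQ\le CD^2 .
\end{equation}
\end{lemma}

\textit{Step 3: choosing the coefficients.}
The weight $d_i$ is large where a hard label says little.
It need not have a second moment, while a quadratic statistic produces products of two such weights.
We deal with this by a spectral truncation chosen from the labels in $\cA$.

Let $\cG$ be generated by $(\cA,y_\cA)$, and write $\|Y\|_{m,t}=\E_t[|Y|^m\mid\cG]^{1/m}$.
Put
\[
\hat f=\E_0[f\mid\cG],\qquad
h_i=\Big(\sum_{t}\|d(u_i)\|_{p,t}\Big)\Big(\sum_t\big\|1+|u_i|\big\|_{q,t}\Big).
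\]
Fix $\epsilon\in(0,1)$, and set $\lambda=\epsilon^{-4/(p-1)}$ and $\tau=\lambda^2/\epsilon^2$.
We will choose $h_*$ large, then $\gamma\in(0,1)$ small, and finally $\eta\le\gamma^2$ small.
The letter $M$ denotes constants that depend only on $\kappa$, $\epsilon$ and $h_*$.
The set of \textit{active} indices is
\[
\cI=\big\{i\notin\cA:\ h_i\le h_*,\ \ \E_t[(f_i-\hat f_i)^2\mid\cG]\le\gamma^2\text{ for }t=0,1\big\}.
\]
Let $B$ be diagonal, with entries $b_i=h_i$ for $i\in\cI$ and $b_i=\tau h_i$ otherwise.
Let $P$ be the spectral projector of $\Sb^{-1/2}B\Sb^{-1/2}$ onto $[0,\lambda]$, and define
\begin{gather*}
\At=\Sb^{-1/2}P\widehat AP\,\Sb^{-1/2},\qquad \At^\circ=\At-\diag\At,\\
G=A-\At^\circ,\qquad G_2=\diag(N_1-N_0),\qquad G_1=G-G_2 .
\end{gather*}
All of these are functions of $(\cA,y_\cA)$.
Since $\Sb\succeq I$, both $A$ and $\At$ have Frobenius norm at most $D$, and $\|G\|_F\le2D$.

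\begin{lemma}\label{lem:trunc}
There is $h_*=h_*(\kappa,\epsilon)$ such that the following hold for every $\gamma$ and all sufficiently small $\eta$.
\begin{enumerate}[label={(\roman*)}]
\item $\sum_i\alpha_i\,Q(i\notin\cI)\le\epsilon^{2q}D^2$.
\item $\sum_{i,j}b_ib_j\At_{ij}^2\le\lambda^2D^2$ for every value of $(\cA,y_\cA)$.
\item The event $\cE=\{\sum_{j\in\cI}b_j(G_1\Sb G_1)_{jj}\le\epsilon^2D^2\}\in\cG$ has $Q(\cE^c)\le C\epsilon^2$.
\end{enumerate}
\end{lemma}

\textit{Step 4: the statistic.}
Fix a smooth function $\chi:\mathbb{R}\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$.
Put
\[
w_i=\chi(f_i-\hat f_i)\,\frac{y_i-\psi(f_i)}{\psi'(\hat f_i)}\quad(i\in\cI),\qquad w_i=0\quad(i\notin\cI),
\]
and let $\st=f+w$.
This vector is a surrogate soft label.
It is unbiased for $f$, yet for active $i$ the derivative of $\st_i$ with respect to $f_i$ vanishes at $f_i=\hat f_i$.
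Define
\[
T=f^\top Af+2w^\top Af+w^\top\At^\circ w=\st^\top A\st-w^\top Gw .
\]
Given $(f,\cG)$, the $w_i$ are independent, centered and bounded by $M$.
Since $\At^\circ$ has zero diagonal and $K_t\preceq2\Sb$,
\begin{align*}
\E_tT&=\tr(AK_t),\\
\Var_tT&\le M\big(\|K_t^{1/2}AK_t^{1/2}\|_F^2+\tr(AK_tA)+\|\At\|_F^2\big)\le MD^2 .
\end{align*}
Let $T^t$ be $\E_t[T\mid\cA,y,u]$ evaluated at $u=u^t$.

\begin{lemma}\label{lem:stable}
If $\gamma$ and then $\eta$ are sufficiently small, then $\int_\cE|T^1-T^0|\,dQ\le C\epsilon D^2$.
\end{lemma}

The two means differ by $\tr(A\Delta)=D^2$, so
\[
D^2\le|T^1-T^0|+\sum_t|T^t-\tr(AK_t)| .
\]
Integrate over $\cE$ with respect to $Q$, and use~\eqref{eq:dom} and the variance bound for the last sum.
This gives
\[
(\omega-C\epsilon^2)D^2\le C\epsilon D^2+MD .
\]
Hence $\omega\le C\epsilon+M\eta$, which is at most $\delta$ for suitable $\epsilon$ and $\eta$.
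The proofs of Lemmas~\ref{lem:matrix}--\ref{lem:stable} are in Appendices~\ref{app:matrix}--\ref{app:stable}. \qed

\section{Sharpness of the threshold}\label{sec:sharp}

The next result shows that Theorem~\ref{thm:main} and both parts of Corollary~\ref{cor:main} fail at $\kappa=1$, and hence for every $\kappa\ge1$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property.
For all $r\ge1$ and $\eta,\delta>0$, there are priors $K_0,K_1$ of amplitude at most $1$ that satisfy~\eqref{eq:hyp} and $H_*\ge c$, while $\TV(Z_0^{(r)},Z_1^{(r)})\le\delta$.
\end{theorem}

The two priors differ in whether a linear constraint holds exactly.
Soft labels detect its violation.
Hard labels do not, because the violation can be hidden at inputs whose labels are nearly deterministic.

\textbf{Proof of Theorem~\ref{thm:sharp}.}
Take $k$ clusters of $m$ identical inputs each, and let $n=km$.
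Let $g_1,\dots,g_k,\zeta$ be independent standard normal variables, and let $\bar g$ be the average of the $g_j$.
The latent value of cluster $j$ is $f_j=g_j-\bar g$ under prior $0$, and $f_j+\zeta/\sqrt n$ under prior $1$.
Both priors have amplitude at most $1$ and leverage at most $1/m$.
The matrix $\Delta=\mathbf 1\mathbf 1^\top/n$ projects onto a direction in the null space of $K_0$.Therefore $D=2/3$ and $\Gamma=1/(2\sqrt n)$.

\textit{Hard labels.}
Fix $k$ and $\zeta$, and put $\sigma=\zeta\sqrt{k/m}$.
The $k$ latent values sum to $0$ under prior $0$ and to $\sigma$ under prior $1$.
Let $\pi_j(f)=J(f_j)^{-1}/\sum_lJ(f_l)^{-1}$.
As $m\to\infty$, the map $f\mapsto f+\sigma(\pi(f)-\mathbf 1/k)$ of the hyperplane $\sum_jf_j=0$ converges to the identity in $C^1$ on compact sets.
So the law of $f+\sigma\pi(f)$ is within $o(1)$ in total variation of prior $1$ conditioned on $\zeta$.

For fixed $f$, the Kullback--Leibler divergence between the label laws at $f$ and at $f+\sigma\pi(f)$ tends to
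\[
\frac{r\zeta^2k}{2}\sum_jJ(f_j)\pi_j(f)^2=\frac{r\zeta^2}{2}\Big(\frac1k\sum_j\frac1{J(f_j)}\Big)^{-1}.
\]
By Pinsker's inequality and dominated convergence,
\[
\limsup_{m\to\infty}\TV(Z_0^{(r)},Z_1^{(r)})\le\E\min\Big\{1,\ \sqrt r\,|\zeta|\Big(\frac1k\sum_j\frac1{J(f_j)}\Big)^{-1/2}\Big\}.
\]
Now let $k\to\infty$.
We have $\bar g\to0$ and $\E[1/J(g_1)]=\infty$.
The law of large numbers, applied to bounded truncations of $1/J$, shows that the average diverges almost surely.
So the right side tends to zero.

\textit{Rescaled soft labels.}
Suppose that $H(\N(0,\Sigma_0),\N(0,\Lambda\Sigma_1\Lambda))\le h$, where $h$ and $\Gamma$ are small.
Then~\eqref{eq:soft} and $\Sigma_0\succeq I$ give $\|\Lambda^{-1}\Sigma_1^{-1}\Lambda^{-1}-\Sigma_0^{-1}\|_F\le Ch$.
Since $(\Sigma_1^{-1})_{ii}\ge1/2$, the vector $z_i=\Lambda_{ii}-1$ satisfies $\|z\|\le C(h+\Gamma)$.
The Kullback--Leibler divergence of $\N(0,\Lambda\Sigma_1\Lambda)$ from $\N(0,\Sigma_1)$ equals
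\[
\tfrac12z^\top(\Sigma_1^{-1}\circ\Sigma_1)z+\sum_i\big(z_i-\log(1+z_i)\big)\le C\|z\|^2,
\]
because the entrywise product $\Sigma_1^{-1}\circ\Sigma_1$ has norm at most $\max_i(\Sigma_1)_{ii}\le2$.
The triangle inequality gives $H_{\rm soft}\le C(h+\Gamma)$.
As $D=2/3$, we obtain $H_*\ge c$ for large $n$.

Finally, take $\lceil(3/(2\eta))^2\rceil$ independent copies of this pair.
Then $D\ge1/\eta$, the ratio $\Gamma/D$ and the leverages are unchanged, and $H_*$ does not decrease.
The remaining requirements hold once $k$ and then $m$ are large. \qed

\section{Estimating the task similarity}\label{sec:rho}

We return to SLT-GP~\cite{kamesawa}.
The target and source latent vectors $f$ and $f'$ are jointly Gaussian and centered.
Each has covariance $K$, and their cross-covariance is $\rho K$.
We observe hard labels $y$ of $f$ and, with independent noise, soft labels $s'$ of $f'$.
Let $\hat\rho$ maximize the conditional marginal likelihood $p_\rho(y\mid s')$ over $[0,\rho_*]$, where $0<\rho_*<1$.
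Put $\Sigma=I+K$, $S=K\Sigma^{-1}$ and $\neff=\tr S^2$.

\begin{theorem}\label{thm:rho}
For all $\kappa<1$ and $\delta>0$ there is $R=R(\kappa,\rho_*,\delta)$ such that, for every $K\ne0$ of amplitude at most $\kappa$ and every true value $\rho_0\in[0,\rho_*]$,
\[
\Pr\big(|\hat\rho-\rho_0|>R/\sqrt{\neff}\big)\le\delta .
\]
No estimator has worst-case error of smaller order than $\min(1,\neff^{-1/2})$, even if it is given the soft labels of $f$.
\end{theorem}

No condition on the leverage is needed here, because the marginal law of $y$ does not depend on $\rho$.

\textbf{Proof of Theorem~\ref{thm:rho}.}
Suppose first that both tasks have soft labels.
Their joint covariance is orthogonally equivalent to $(I+(1+\rho)K)\oplus(I+(1-\rho)K)$.
So the Fisher information is at most $\neff/(1-\rho_*)^2$, and two values of $\rho$ are at distance $D\le2|\rho-\rho'|\sqrt{\neff}/(1-\rho_*)$.
The lower bound follows from~\eqref{eq:soft} and Le Cam's two-point method.

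For the upper bound we follow the approach of Ibragimov and Has'minskii~\cite{ibragimov}.
Neither marginal law depends on $\rho$, so $\hat\rho$ maximizes $\mathcal L_\rho=p_\rho(s'\mid y)/p_{\rho_0}(s'\mid y)$.
Let $I_y(\rho)$ be the Fisher information of this conditional model.
By data processing, $\E I_y(\rho)\le\neff/(1-\rho_*)^2$.

Put $m=\E[f\mid y]$ and $V=m^\top\Sigma^{-1}m$.
We have $s'=\rho f+\zeta$, where $\zeta\sim\N(0,I+(1-\rho^2)K)$ is independent of $(f,y)$.
By the Brascamp--Lieb inequality, every exponential tilt of the posterior of $f$ has covariance at most $K$.
Hence $\E_\rho[e^{b^\top(s'-\rho m)}\mid y]\le e^{b^\top\Sigma b/2}$ for all $b$.
With $b=(\rho-\rho_0)\Sigma^{-1}m/2$, Cauchy--Schwarz gives
\[
\E_{\rho_0}[\mathcal L_\rho^{1/2}\mid y]\le\big(\E_{\rho_0}[e^{b^\top s'}\mid y]\,\E_{\rho}[e^{-b^\top s'}\mid y]\big)^{1/2}\le e^{-(\rho-\rho_0)^2V/8}.
\]
Writing $\mathcal L_\rho^{3/4}=\mathcal L_\rho^{1/4}\mathcal L_\rho^{1/2}$ and applying Cauchy--Schwarz again,
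\begin{align*}
\E_{\rho_0}[\mathcal L_\rho^{3/4}\mid y]&\le e^{-(\rho-\rho_0)^2V/16},\\
\E_{\rho_0}[|\partial_\rho\mathcal L_\rho^{3/4}|\mid y]&\le e^{-(\rho-\rho_0)^2V/16}\sqrt{I_y(\rho)} .
\end{align*}
On each side of $\rho_0$, bound the supremum of $\mathcal L_\rho^{3/4}$ over $|\rho-\rho_0|\ge R/\sqrt{\neff}$ by its value at the nearest endpoint plus the integral of $|\partial_\rho\mathcal L_\rho^{3/4}|$.
Since $\mathcal L_{\hat\rho}\ge1$, for every $c_0>0$,
\begin{multline}\label{eq:tail}
\Pr\big(|\hat\rho-\rho_0|>R/\sqrt{\neff},\ V\ge c_0\neff\big)\\
\le2e^{-c_0R^2/16}+\frac2{1-\rho_*}\int_R^\infty e^{-c_0z^2/16}dz .
\end{multline}

It remains to bound $V$ from below.
Apply Lemma~\ref{lem:bl} with $g=b^\top f$ and $\beta=zSb$, and sum over the columns $b$ of $\Sigma^{-1/2}$.
For every real $z$,
\[
\tr\big(\Sigma^{-1}\Cov(f\mid y)\big)\le\tr S-2z\,\neff+z^2W,
\]
where $W=\tr S^3+\sum_k(S\Sigma^{-1}S)_{kk}\,\E[1/\ell''(y_kf_k)\mid y]$ satisfies $\E W\le L_\kappa\neff$.
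The choice $z=\neff/W$ gives
\[
V\ge\neff^2/W+\E[f^\top\Sigma^{-1}f-\tr S\mid y].
\]
The last term is centered and has variance at most $2\neff$.
By the Markov and Chebyshev inequalities, $V\ge\delta\neff/(8L_\kappa)$ with probability at least $1-\delta/2$, provided that $\neff$ exceeds a constant $n_0(\kappa,\delta)$.
Together with~\eqref{eq:tail}, this proves the claim for large $R$.
If $\neff\le n_0$, it suffices to take $R\ge\sqrt{n_0}$. \qed

\section{Conclusion}

We have compared soft and hard labels uniformly over Gaussian process models.
\begin{enumerate*}[label={(\Alph*)}]
\item When the prior variance is below the noise variance, a soft label is worth a bounded number of hard labels, up to a constant factor, both for prediction and for choosing the prior.
\item This threshold is sharp for both tasks.
\item Below the threshold, the empirical Bayes method estimates the task similarity at the optimal rate.
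\end{enumerate*}

Our results concern exact marginal likelihoods and soft labels drawn from the model.
They do not cover the error of expectation propagation, or soft labels computed from the same hard labels, as in the experiments of~\cite{kamesawa}.

Two questions remain open.
We have not tried to optimize the constants in Corollary~\ref{cor:main}, and we do not know their true order as $\kappa\to1$.
We also do not know whether the leverage condition in part~(b) can be removed for every $\kappa<1$.

\begin{thebibliography}{99}

\bibitem{bokov}
V.~Bokov, S.~Schmitt, V.~Dunjko, and H.~Wang.
Quantifying the value of privileged information using a PAC-Bayesian approach.
arXiv:2609.12891, 2026.

\bibitem{brascamp}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
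\textit{Journal of Functional Analysis}, 22, 1976.

\bibitem{devroye}
L.~Devroye, A.~Mehrabian, and T.~Reddad.
The total variation distance between high-dimensional Gaussians with the same mean.
arXiv:1810.08693, 2018.

\bibitem{dirksen}
S.~Dirksen, J.~Maly, and H.~Rauhut.
Covariance estimation under one-bit quantization.
\textit{Annals of Statistics}, 50, 2022.

\bibitem{ghosh}
A.~Ghosh, B.~Yu, M.~Warmuth, and P.~Bartlett.
Hard labels sampled from sparse targets mislead rotation invariant algorithms.
arXiv:2603.20967, 2026.

\bibitem{hansen}
F.~Hansen and G.~K. Pedersen.
Jensen's inequality for operators and L\"owner's theorem.
\textit{Mathematische Annalen}, 258, 1982.

\bibitem{huggins}
J.~H. Huggins and J.~Zou.
Quantifying the accuracy of approximate diffusions and Markov chains.
In \textit{AISTATS}, 2017.

\bibitem{ibragimov}
I.~A. Ibragimov and R.~Z. Has'minskii.
\textit{Statistical Estimation: Asymptotic Theory}.
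Springer, 1981.

\bibitem{kamesawa}
R.~Kamesawa, I.~Sato, and M.~Sugiyama.
Gaussian process classification with privileged information by soft-to-hard labeling transfer.
arXiv:1802.03877, 2018.

\bibitem{kipnis}
A.~Kipnis and J.~C. Duchi.
Mean estimation from one-bit measurements.
\textit{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem{li}
C.~Li, S.~Sun, and Y.~Zhu.
Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget.
arXiv:2207.10239, 2022.

\bibitem{lopez}
D.~Lopez-Paz, L.~Bottou, B.~Sch\"olkopf, and V.~Vapnik.
Unifying distillation and privileged information.
In \textit{ICLR}, 2016.

\bibitem{mccullagh}
P.~McCullagh and J.~A. Nelder.
\textit{Generalized Linear Models}.
Chapman and Hall, second edition, 1989.

\bibitem{menon}
A.~K. Menon, A.~S. Rawat, S.~Reddi, S.~Kim, and S.~Kumar.
A statistical perspective on distillation.
In \textit{ICML}, 2021.

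\bibitem{qaqish}
A.~Qaqish, S.~Banerjee, and D.~Li.
Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel.
arXiv:2610.10080, 2026.

\bibitem{robins}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart.
Higher order influence functions and minimax estimation of nonlinear functionals.
In \textit{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem{tang}
W.~Tang, L.~Zhang, and S.~Banerjee.
On identifiability and consistency of the nugget in Gaussian spatial process models.
\textit{Journal of the Royal Statistical Society, Series B}, 83, 2021.

\bibitem{vapnik}
V.~Vapnik and A.~Vashist.
A new learning paradigm: Learning using privileged information.
\textit{Neural Networks}, 22, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

(i) Each $N_t$ is positive semidefinite, and $N_t=\Sigma_t^{-1}-2\Sb^{-1}+\Sb^{-1}\Sigma_t\Sb^{-1}$.
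This gives the formula for $A$, and also $N_0+N_1=\Sigma_0^{-1}+\Sigma_1^{-1}-2\Sb^{-1}\preceq2I$.
The matrices $\Sigma_t^{1/2}\Sb^{-1}\Sigma_t^{1/2}$ and $\Sb^{-1/2}\Sigma_t\Sb^{-1/2}=I\pm\widehat A/2$ have the same eigenvalues, so
\begin{equation}\label{eq:trace}
\tr N_t=\big\|\Sigma_t^{-1/2}(I-\Sigma_t^{1/2}\Sb^{-1}\Sigma_t^{1/2})\big\|_F^2\le\|\Sigma_t^{-1}\|\,\frac{\|\widehat A\|_F^2}{4}\le\frac{D^2}{4}.
\end{equation}
Hence $\|N_t\|_F^2\le D^2/2$ and $\|\Sigma_0^{-1}-\Sigma_1^{-1}\|_F\le3D$.
The matrix $A\Sb A=\Sb^{-1/2}\widehat A^2\Sb^{-1/2}$ has norm at most $4$ and trace at most $D^2$.
The bounds on $\alpha$ follow.

(ii) We have $C_t\preceq K_t\Sigma_t^{-1}\preceq I$, so $(C_t^2)_{ii}\le(C_t)_{ii}\le\eta$.
Since $C_t=aI-a^2\Omega_t^{-1}$, the resolvent identity gives
\[
\dot C=F_0(\Sigma_0^{-1}-\Sigma_1^{-1})F_1,\qquad F_t=a\Omega_t^{-1}\Sigma_t=I-\frac{1-a}{a}\,C_t .
\]
The symmetric matrices $F_t$ have norm at most $1$, so $\|\dot C\|_F\le3D$.
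The rows of $F_t-I$ have norm at most $C\sqrt\eta$.
Applying Cauchy--Schwarz to each diagonal entry gives $\|\diag\dot C\|_F\le\Gamma+C\sqrt\eta\,D\le C\sqrt\eta\,D$. \qed

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

We use the synchronous coupling of Langevin diffusions, as in~\cite{huggins}.
Fix $y$.
Under prior $t$, the posterior density of $u$ is proportional to $e^{-U_t}$, where
\[
U_t(u)=\tfrac12u^\top\Omega_t^{-1}u+\sum_i\ell_i(u_i),\qquad \ell_i(z)=\ell\big(y_iz/\sqrt{1-a}\big).
\]
Run two stationary Langevin diffusions with drifts $-\nabla U_0$ and $-\nabla U_1$, driven by the same Brownian motion.
Their difference $\dot u=u^1-u^0$ is differentiable in time, and the time derivative of $\|\dot u\|^2/2$ is $-\dot u^\top(\nabla U_1(u^1)-\nabla U_0(u^0))$.
Stopping at a uniformly random time in a long enough interval therefore gives a coupling of the two posteriors with
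\begin{equation}\label{eq:sync}
\E\big[\dot u^\top(\nabla U_1(u^1)-\nabla U_0(u^0))\big]\le1 .
\end{equation}
Define $Q$ by giving $y$ the weight $\min_tZ_t(y)$, drawing $(u^0,u^1)$ from this coupling, and drawing $\cA$ independently.
Then~\eqref{eq:dom} holds.

To bound the likelihood terms, integrate $\ell_i''$ over the part of the segment between $u_i^0$ and $u_i^1$ that lies within distance $1$ of $u_i^t$.
By~\eqref{eq:curv}, for either $t$,
\[
\dot u_i\big(\ell_i'(u_i^1)-\ell_i'(u_i^0)\big)\ge c\,\frac{\dot u_i^2}{1+|\dot u_i|}\exp\Big(-\frac{(|u_i^t|+1)^2}{2(1-a)}\Big).
\]
Since $1+|\dot u_i|\le(1+|u_i^0|)(1+|u_i^1|)$ and $\theta>1/(1-a)$, the left side is at least $c\,\dot u_i^2/d_i$.

Let $\Ob=(\Omega_0+\Omega_1)/2$ and $g^t=(\Omega_t^{-1}-\Ob^{-1})u^t$.
Then~\eqref{eq:sync} gives
\[
X:=\int\Big(\|\dot u\|^2_{\Ob^{-1}}+\sum_i\frac{\dot u_i^2}{d_i}\Big)dQ\le C+C\sum_t\int|\dot u^\top g^t|\,dQ .
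\]
Under prior $t$, the vector $g^t$ is centered Gaussian.
The computation~\eqref{eq:trace}, with $\Omega_t\succeq aI$ and $\Ob\succeq a\Sb$, shows that $\E_t\|g^t\|^2\le CD^2$.
By~\eqref{eq:moment}, \eqref{eq:dom} and H\"older's inequality,
\begin{equation}\label{eq:dp}
\int d_i^{\,p}\,dQ\le C .
\end{equation}
Another application of H\"older's inequality gives $\int\sum_id_i(g_i^t)^2dQ\le CD^2$.
Thus $X\le C+CD\sqrt X$.
Since $X$ is finite and $D\ge1$, we get $X\le CD^2$.

Finally, $\dot\mu-\dot u=-a(\Ob^{-1}\dot u+g^1-g^0)$, so $\int\|\dot\mu-\dot u\|^2dQ\le CD^2$.
Now~\eqref{eq:energy} follows from $d_i\ge1$, $\Sb^{-1}\preceq\Ob^{-1}$ and $\Sb^{-1}\preceq I$. \qed

\section{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

(i) Let $\hat f^t=\E_t[f\mid\cG]$ and $S=K_t\Sigma_t^{-1}$.
Apply Lemma~\ref{lem:bl} to $g=f_i$, with $\beta_k=S_{ik}/\sqrt\eta$ for $k\in\cA$, and average over $\cA$.
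Since $\E_t(f_i-(Sf)_i)^2+\sum_kS_{ik}^2=S_{ii}\le\eta$,
\begin{equation}\label{eq:pilot}
\E_t(f_i-\hat f_i^t)^2\le(1+L_\kappa)S_{ii}/\sqrt\eta\le C\sqrt\eta .
\end{equation}

Next we show that the two estimates agree under $Q$.
Let $\sigma_i$ be the sign of $\psi(\hat f_i^1)-\psi(\hat f_i^0)$, and put $Y_t=\sum_{i\notin\cA}\alpha_i\sigma_i(y_i-\psi(\hat f_i^t))$.
Given $(f,\cG)$, the labels outside $\cA$ are independent with means $\psi(f_i)$.
So~\eqref{eq:pilot} and Lemma~\ref{lem:matrix} give $\E_t|Y_t|\le\|\alpha\|+C\eta^{1/4}\sum_i\alpha_i\le C\eta^{1/4}D^2$, where we used $D\ge1/\eta$.
By~\eqref{eq:dom},
\begin{equation}\label{eq:agree}
\int\sum_{i\notin\cA}\alpha_i\,|\psi(\hat f_i^1)-\psi(\hat f_i^0)|\,dQ=\int(Y_0-Y_1)\,dQ\le C\eta^{1/4}D^2 .
\end{equation}
By~\eqref{eq:moment}, \eqref{eq:dom}, and the inequalities of Jensen and H\"older,
\begin{equation}\label{eq:h}
\int h_i^{p^2}dQ\le C,\qquad d(\hat f_i^t)\le h_i\quad(i\notin\cA).
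\end{equation}
Suppose that $i\notin\cA$ and $h_i\le h_*$, but $i$ is not active.
Then either $\Var_t(f_i\mid\cG)>\gamma^2/2$ for some $t$, or $|\hat f_i^1-\hat f_i^0|>\gamma/2$.
In the second case $|\psi(\hat f_i^1)-\psi(\hat f_i^0)|\ge\gamma/M$, because $|\hat f_i^t|\le M$.
Markov's inequality and~\eqref{eq:pilot}--\eqref{eq:h} now give
\[
\iota:=D^{-2}\sum_i\alpha_iQ(i\notin\cI)\le\frac C{h_*}+\frac{C\sqrt\eta}{\gamma^2}+\frac{M\eta^{1/4}}{\gamma}.
\]
For large $h_*$, any $\gamma$ and small $\eta$, we therefore have both $\iota\le\epsilon^{2q}$ and $\tau^p\iota^{1-1/p}\le1$.
The first inequality is~(i).
The second, with~\eqref{eq:h} and H\"older's inequality, gives
\begin{equation}\label{eq:b}
\int\sum_i\alpha_ib_i^p\,dQ\le CD^2(1+\tau^p\iota^{1-1/p})\le CD^2 .
\end{equation}

(ii) Let $W=\Sb^{-1/2}B\Sb^{-1/2}$.
The sum equals $\|W^{1/2}P\widehat APW^{1/2}\|_F^2$, which is at most $\lambda^2D^2$.

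(iii) Write $\widehat A$ in an eigenbasis of $W$, whose eigenvalues we denote by $\lambda_j$.
By the symmetry of $\widehat A$,
\begin{align*}
X:=\|\Sb^{1/2}(A-\At)B^{1/2}\|_F^2
&=\sum_{j,k:\ \max(\lambda_j,\lambda_k)>\lambda}\widehat A_{jk}^2\lambda_k\\
&\le2\sum_{j,k:\ \lambda_k>\lambda}\widehat A_{jk}^2\lambda_k
\le2\lambda^{1-p}\tr(\widehat A^2W^p).
\end{align*}
The operator Jensen inequality~\cite{hansen} gives $(F^\top BF)^p\preceq F^\top B^pF$ whenever $B\succeq0$, $\|F\|\le1$ and $1\le p\le2$.
With $F=\Sb^{-1/2}$, it yields $\tr(\widehat A^2W^p)\le\sum_i\alpha_ib_i^p$.
So $\int X\,dQ\le C\epsilon^4D^2$ by~\eqref{eq:b}.

By Lemma~\ref{lem:matrix},
\[
G_1=(A-\At)-\diag(A-\At)+\diag(\Sigma_0^{-1}-\Sigma_1^{-1}).
\]
For a diagonal matrix $F$, we have $(F\Sb F)_{jj}\le2F_{jj}^2$.
Also $\sum_jb_j(A-\At)_{jj}^2\le X$.
Hence
\[
\sum_{j\in\cI}b_j(G_1\Sb G_1)_{jj}\le CX+Ch_*\Gamma^2 .
\]
For small $\eta$, the integral of the right side is at most $C\epsilon^4D^2$.
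Markov's inequality gives~(iii). \qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

All integrals with respect to $Q$ are now taken over $\cE$.
We write $o(1)$ for quantities of the form $M\gamma^c$ or $M\eta^c$.
These can be made smaller than $\epsilon^2$.

\textit{A conditional H\"older inequality.}
Suppose that each of the nonnegative sequences $(Y_i)$, $(Y_i')$ and $(Y_i'')$ is a function of $(\cA,y,u^t)$ for a single index, say $t$, $t'$ and $t''$, respectively.
Then
\begin{equation}\label{eq:holder}
\int\sum_iY_iY_i'Y_i''\,dQ\le\max_{\cA,\,y_\cA}\sum_i\|Y_i\|_{p,t}\|Y_i'\|_{q,t'}\|Y_i''\|_{q,t''}.
\end{equation}
To see this, divide each factor by its conditional norm, apply Young's inequality pointwise, and apply~\eqref{eq:dom} to each of the three resulting terms.

\textit{Bounds for one coordinate.}
Let $i\in\cI$.
We have $\E[|y_i-\psi(f_i)|^{2p}\mid f]\le Ce^{-f_i^2/2}$, and $w_i=0$ unless $|f_i-\hat f_i|\le1$.
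By $2-1/p<\theta$ and~\eqref{eq:h},
\begin{equation}\label{eq:w}
\E_t\big[|w_i|^{2p}\bigm| f,\cG\big]^{1/p}\le C\,d(\hat f_i)\le Cb_i .
\end{equation}
View $w_i$ and $\st_i$ as functions of $f_i$, with the labels fixed.
Their first three derivatives are bounded by $M$, and $|\st_i'(z)|\le M\min(1,|z-\hat f_i|)$.
Put
\[
e_i^t=\gamma+\min(1,|\mu_i^t-\hat f_i|),\qquad
k_i=\begin{cases}M(e_i^0+e_i^1)&(i\in\cI),\\ 1&(i\notin\cI).\end{cases}
\]
For active $i$, Jensen's inequality gives
\begin{equation}\label{eq:e}
\E_t[(\mu_i^t-\hat f_i)^2\mid\cG]\le\gamma^2,\qquad
\E_t[(e_i^t)^m\mid\cG]\le C\gamma^2\quad(2\le m\le2q).
\end{equation}

For $\nu\in[0,1]$, let $\E^\nu$ and $\Cov^\nu$ refer to $f\sim\N(\mu^0+\nu\dot\mu,\,C_\nu)$ with $C_\nu=C_0+\nu\dot C$, all other variables being fixed.
For smooth $F$, Gaussian integration by parts gives
\begin{equation}\label{eq:price}
\partial_\nu\E^\nu F=\dot\mu^\top\E^\nu\nabla F+\tfrac12\tr(\dot C\,\E^\nu\nabla^2F).
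\end{equation}
Since $(C_\nu)_{ii}\le\eta\le\gamma^2$, we have $\E^\nu(\st_i')^2\le k_i^2$ for every $i$.
Let $\st^t$ and $w^t$ be the means of $\st$ and $w$ at $\nu=t$.
By~\eqref{eq:price},
\begin{equation}\label{eq:ds}
|\st_i^1-\st_i^0|\le k_i|\dot\mu_i|+M|\dot C_{ii}| .
\end{equation}

\textit{Decomposition.}
The statistic $T$ is quadratic in $(\st,w)$, and $w^1-w^0=\st^1-\st^0-\dot\mu$.
Therefore
\begin{equation}\label{eq:split}
T^1-T^0=\sum_t(\st^1-\st^0)^\top V^t+\sum_t\dot\mu^\top Gw^t+\int_0^1\Psi_\nu\,d\nu,
\end{equation}
where
\[
V^t=A\mu^t+\At^\circ w^t,\qquad
\Psi_\nu=\partial_\nu\big[\tr(A\Cov^\nu\st)-\tr(G\Cov^\nu w)\big].
\]
We bound the three terms in turn.

\textit{First term.}
Under prior $t$, the variable $(A\mu^t)_i$ is centered Gaussian with variance at most $2\alpha_i$.
By H\"older's inequality, \eqref{eq:dp}, \eqref{eq:e} and Lemma~\ref{lem:trunc}(i),
\[
\int\sum_ik_i^2d_i(A\mu^t)_i^2\,dQ\le C\sum_i\alpha_i\big(Q(i\notin\cI)^{1/q}+o(1)\big)\le C\epsilon^2D^2 .
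\]
Given $(f,\cG,u_i)$, the variables $w_j$ with $j\ne i$ are independent and centered.
For such variables, the Marcinkiewicz--Zygmund inequality bounds the squared $L^{2p}$ norm of a sum by $C$ times the sum of the squared $L^{2p}$ norms.
With Jensen's inequality and~\eqref{eq:w}, this gives
\[
\big\|d(u_i)(\At^\circ w^t)_i^2\big\|_{p,t}\le C\|d(u_i)\|_{p,t}\sum_j\At_{ij}^2b_j .
\]
Apply~\eqref{eq:holder} to this factor, to $1+|u_i^{1-t}|$, and to $k_i^2$, splitting $k_i^2$ into its two parts when $i$ is active.
Since $h_i=b_i/\tau$ for inactive $i$, Lemma~\ref{lem:trunc}(ii) yields
\[
\int\sum_ik_i^2d_i(\At^\circ w^t)_i^2\,dQ\le\Big(\frac C\tau+o(1)\Big)\lambda^2D^2\le C\epsilon^2D^2 .
\]
Also $\int\|V^t\|^2dQ\le MD^2$.
By~\eqref{eq:ds}, Cauchy--Schwarz, \eqref{eq:energy} and Lemma~\ref{lem:matrix}(ii),
\[
\int|(\st^1-\st^0)^\top V^t|\,dQ\le C\epsilon D^2+MD\,\|\diag\dot C\|_F\le C\epsilon D^2 .
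\]

\textit{Second term.}
On $\cE$, conditional independence and~\eqref{eq:w} give
\[
\E_t\big[\|G_1w\|_{\Sb}^2\bigm|\cG\big]\le C\sum_{j\in\cI}b_j(G_1\Sb G_1)_{jj}\le C\epsilon^2D^2 .
\]
The same bound holds for $w^t$ by Jensen's inequality.
So $\int|\dot\mu^\top G_1w^t|\,dQ\le C\epsilon D^2$ by~\eqref{eq:energy}.
The matrix $G_2$ is diagonal with $|(G_2)_{ii}|\le\alpha_i$, so~\eqref{eq:e} gives
\[
\int|\dot\mu^\top G_2w^t|\,dQ\le M\int\sum_{i\in\cI}\alpha_i|\dot\mu_i|\,dQ\le M\gamma D^2 .
\]

\textit{Third term.}
Let $g$ stand for $\st$ or $w$.
For all $i$ and $j$, including $i=j$, formula~\eqref{eq:price} gives
\begin{gather*}
\partial_\nu\Cov^\nu(g_i,g_j)=\dot C_{ij}\E^\nu[g_i'g_j']+R_{ij}+R_{ji},\\
R_{ij}=\dot\mu_i\Cov^\nu(g_i',g_j)+\tfrac12\dot C_{ii}\Cov^\nu(g_i'',g_j).
\end{gather*}
If $i$ is inactive, then $g_i'$ is constant and $R_{ij}=0$.
Otherwise, the Gaussian covariance bound
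$|\Cov^\nu(F_1(f_i),F_2(f_j))|\le\|F_1'\|_\infty\|F_2'\|_\infty|(C_\nu)_{ij}|$
gives $|R_{ij}|\le M(|\dot\mu_i|+|\dot C_{ii}|)\,|(C_\nu)_{ij}|$.

Put $z_i^2=\sum_j(A_{ij}^2+G_{ij}^2)$, so that $\sum_iz_i^2\le5D^2$.
The rows of $C_\nu$ have norm at most $\sqrt\eta$.
Hence the terms $R_{ij}$ contribute at most
\[
M\sqrt\eta\sum_{i\in\cI}(|\dot\mu_i|+|\dot C_{ii}|)\,z_i
\]
to $|\Psi_\nu|$.
By~\eqref{eq:holder}, $\int\sum_{i\in\cI}d_iz_i^2\,dQ\le5h_*D^2$.
So~\eqref{eq:energy} shows that this contribution has integral $o(1)D^2$.

It remains to bound the terms with $\dot C_{ij}$.
We have $|\E^\nu[\st_i'\st_j']|\le k_ik_j$.
Also $|\E^\nu[w_i'w_j']|\le(1+k_i)(1+k_j)$, and this expectation vanishes unless $i,j\in\cI$.
By Cauchy--Schwarz, the symmetry of $A$ and $G_1$, and the bounds $\sum_jA_{ij}^2\le\alpha_i$ and $|\dot C_{ii}|\le\eta$, these terms contribute at most
\[
\|\dot C\|_F\Big[\Big(\sum_i\alpha_ik_i^4\Big)^{1/2}+\Big(\sum_{i,j\in\cI}(G_1)_{ij}^2(1+k_i)^4\Big)^{1/2}\Big]+M\eta\sum_i\alpha_i .
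\]
The first sum has integral at most $C\epsilon^2D^2$, by Lemma~\ref{lem:trunc}(i) and~\eqref{eq:e}.
So does the second, by~\eqref{eq:e} and because $\sum_{i,j\in\cI}(G_1)_{ij}^2\le\epsilon^2D^2$ on $\cE$.
Since $\|\dot C\|_F\le3D$, we obtain $\int|\Psi_\nu|\,dQ\le C\epsilon D^2$ for every $\nu$.

Adding the three bounds in~\eqref{eq:split} proves the lemma. \qed

\end{document}
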